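# Least-squares segmentation in O(1/ε) dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract**

High-dimensional sequences are often mapped to a smaller dimension before they are segmented. The known guarantees for this step require a dimension that grows with the number of segments or with the length of the sequence. We show that, for piecewise-constant models with squared Euclidean error, neither dependence is necessary. For every sequence of $n$ points in $\mathbb R^d$ and every $0<\varepsilon<1$, there is a sequence of $n$ points in dimension $O(1/\varepsilon)$ on which every segment, and hence every segmentation, has the same error up to a factor $1\pm\varepsilon$. A deterministic algorithm finds it in time $O(nd\,\varepsilon^{-1}\log n)$, assuming exact real arithmetic and singular value decompositions. The map is nonlinear and depends on the whole sequence. We also prove three worst-case lower bounds. Every method needs $\Omega(\varepsilon^{-2/5})$ dimensions. Already for $\varepsilon=1/2$, applying one map to all observations, as PCA and random projections do, needs $\Omega(\log n)$ dimensions, and working online needs $\Omega(\log\log n)$.

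**Keywords:** segmentation, nonlinear dimensionality reduction, multidimensional time series

## 1 Introduction

A segmentation summarizes a sequence by cutting it into contiguous pieces and replacing each piece by its mean. Its quality is measured by the total squared error. When the observations have many coordinates, one would like to reduce their dimension first and to look for the cuts in the reduced data.

Bingham et al. [6] studied how these two kinds of simplification interact. One of their algorithms, PCA-Seg, projects the data onto a few principal components and segments the projection. It was the fastest of their methods, but it usually gave the largest error. This suggests a basic question: how many dimensions must be kept so that segmenting the reduced data is as good as segmenting the original?

The best answers known to us come from clustering. A random projection to $O(\varepsilon^{-2}\log(k/\varepsilon))$ dimensions preserves the cost of every partition into $k$ parts within $1\pm\varepsilon$ [16]. To handle all $k$ at once, one uses $O(\varepsilon^{-2}\log n)$ dimensions [14]. For general partitions the logarithm is necessary, even for nonlinear maps. These results make no use of the order of the observations.

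**Example.** Suppose that a system has $q$ states, represented by orthogonal unit vectors, and that every two states occur next to each other somewhere in the sequence. The error of a two-point segment is half the squared distance between its points. A projection that preserves these errors must keep all $q$ states at roughly equal distances, which takes $\Omega(\log q)$ dimensions. But a state need not have the same image each time it occurs. A short segment contains few states, and the error of a long segment depends on its points only through their norms and their sum. So there is room to reuse the same few directions at different times. The difficulty is to do this consistently at all positions and all time scales. □

Our main result, Theorem 4.1, is that $O(1/\varepsilon)$ dimensions suffice to preserve the squared error of *every* segment within a factor $1\pm\varepsilon$. The bound does not depend on $n$, $d$ or $k$, and nothing is assumed about the data. Compared with random projections, it removes the logarithm and also a factor $1/\varepsilon$.

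One reduced sequence thus serves for every number of segments, every nonnegative penalty, and every constraint on the boundaries. For any fixed accuracy, piecewise-constant least-squares segmentation in arbitrary dimension reduces in near-linear time to the same problem in constant dimension. The reduction depends on the position in the sequence and looks ahead, and we show that both features are unavoidable.

Section 2 reviews earlier work, and Section 3 states the problem. Section 4 contains the algorithm, its analysis and its consequences. The lower bounds are in Section 5, and Section 6 lists open questions.

## 2 Related work

Optimal segmentations can be computed by Bellman's dynamic program [5], and faster approximation schemes are known [13, 22]. Rosman et al. [21] construct coresets for a given number of segments; these reduce the number of points. Celisse et al. [7] use low-rank approximations to speed up segmentation in the feature space of a kernel. Bingham et al. [6] require the segment representatives to lie in a common low-dimensional subspace, and give a factor 5 approximation for this *basis segmentation* problem.

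Dimensionality reductions that preserve all $k$-means costs apply to segmentation. Cohen et al. [8] show that $\lceil k/\varepsilon\rceil$ principal components suffice, up to an additive constant in the cost. After the logarithmic bound of [8] for constant distortion, Becchetti et al. [3] and Makarychev, Makarychev and Razenshteyn [16] obtained distortion $1+\varepsilon$; the bound quoted above is from [16]. That paper also observes that its bound is nearly optimal for general partitions, by the theorem of Larsen and Nelson [15]. Dimensionality reduction for curves under the Fréchet and related distances [10, 17, 20] concerns a different quantity, and its target dimensions grow logarithmically with the number of vertices.

Nonlinear embeddings whose dimension does not depend on the number of points are known for fractional powers of doubling metrics [1, 2, 12]. A recent preprint [19] announces that the fractional power cannot be dropped, even for subsets of Hilbert space. We make no doubling assumption, and we preserve segment errors rather than all distances.

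Several ingredients of our construction are classical. Lowering the dimension of a configuration by rotating one part around the points it shares with the rest is standard in graph realization [4]. Spreading a deformation slowly to limit the distortion is in the spirit of Nash's embedding method [18] and of [2]. We also use the direct rotation between two subspaces [9], a stopping-time argument, and a form of Hardy's inequality. We prove the versions that we need.

## 3 Problem definition

Let $X=\langle x_1\dots x_n\rangle$ with $x_t\in\mathbb R^d$ and $n\ge2$. A *segment* is a set $I=(a,c]=\{a+1,\dots,c\}$ with $0\le a<c\le n$. Its mean and its error are

$$\mu_X(I)=\frac1{|I|}\sum_{t\in I}x_t,\qquad E_X(I)=\sum_{t\in I}\|x_t-\mu_X(I)\|^2 .$$

A segmentation $\mathcal S$ is a partition of $\{1,\dots,n\}$ into segments, and $E_X(\mathcal S)$ is the sum of their errors.

**Problem 1.** *Given $X$ and $0<\varepsilon<1$, find $Y=\langle y_1\dots y_n\rangle$ with $y_t\in\mathbb R^D$, and $D$ as small as possible, such that for every segment $I$*

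$$(1-\varepsilon)E_X(I)\le E_Y(I)\le(1+\varepsilon)E_X(I).$$

We call such a $Y$ an *$\varepsilon$-surrogate* of $X$. By summation, the same inequalities hold for all segmentations.

For every vector $v$ we have the usual decomposition

$$\sum_{t\in I}\|x_t-v\|^2=E_X(I)+|I|\,\|\mu_X(I)-v\|^2. \tag{3.1}$$

The *path* of $X$ consists of the prefix sums $s_0=0$ and $s_t=x_1+\dots+x_t$. Taking $v=0$ in (3.1) gives

$$E_X(I)=\sum_{t\in I}\|x_t\|^2-\frac{\|s_c-s_a\|^2}{|I|}. \tag{3.2}$$

We write $A\lesssim B$ if $A\le CB$ for an absolute constant $C$. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ the Frobenius norm.

## 4 The algorithm

### 4.1 Building blocks.

The algorithm bends the path while keeping the lengths of its edges. The first lemma finds places where bending does little harm.

**Lemma 4.1.** *Let $0\le p<q\le n+1$ be integers with $q-p\ge2$. In time $O(d(q-p))$ one can find an index $b$ with $\min(b-p,q-b)\ge(q-p)/4$ such that every segment $I=(a,c]$ with $p\le a<b\le c<q$ satisfies*

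$$\Big\|\sum_{a<t<b}(x_t-x_b)\Big\|\cdot\Big\|\sum_{b<t\le c}(x_t-x_b)\Big\|\le144\,|I|\,E_X(I).$$

*Proof.* Write $\mu=\mu_X$ and $\sigma(J)=\sqrt{E_X(J)/|J|}$. Let $J_0$ be the set of indices $b$ with $\min(b-p,q-b)\ge(q-p)/4$. It has at least $\lfloor(q-p)/2\rfloor$ elements. We build a chain $J_0\supset J_1\supset\dots\supset\{b\}$ while keeping a *reference* segment $K$, initially $J_0$.

Split $J_i$ into two segments whose sizes differ by at most one. Let $J_{i+1}$ be the one with the smaller average of $\|x_t-\mu(K)\|^2$. If $\sigma(J_{i+1})\le\sigma(K)/2$, make $J_{i+1}$ the new reference. This step takes time $O(d|J_i|)$, which gives the time bound.

While $K$ is the reference, the average starts at $\sigma(K)^2$ and does not increase. By (3.1), every $J$ chosen during this time, including the next reference, has $\|\mu(J)-\mu(K)\|\le\sigma(K)$. The values of $\sigma$ at successive references at least halve, and the final singleton is a reference. Hence $\|x_b-\mu(K)\|\le2\sigma(K)$ for every reference $K$. Any other $J$ in the chain was chosen under a reference with $\sigma(K)<2\sigma(J)$. Therefore

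$$\|x_b-\mu(J)\|\le6\sigma(J)\quad\text{for every }J\text{ in the chain.} \tag{4.1}$$

Now fix $I$, and put $E=E_X(I)$ and $r=\min(b-1-a,\,c-b)$. If $r=0$, one of the two sums is empty. Otherwise let $J$ be the first member of the chain with $|J|\le r$. Then $J\subseteq I$. Also $|J|\ge r/3$, because $|J_0|\ge r$ and each step keeps at least a third of the indices. Equation (3.1), applied to $J$ with $v=\mu(I)$, gives

$$\sigma(J)^2+\|\mu(J)-\mu(I)\|^2\le 3E/r .$$

With (4.1) and Cauchy–Schwarz we get $\|x_b-\mu(I)\|\le\sqrt{37\cdot3E/r}\le11\sqrt{E/r}$. A sum of $j\ge r$ terms $x_t-x_b$ with distinct $t\in I$ thus has norm at most

$$\sqrt{jE}+11j\sqrt{E/r}\le12j\sqrt{E/r}.$$

One of our two sums has $j=r$, and the other has $r\le j\le|I|$. □

The second lemma supplies the rotations.

**Lemma 4.2.** *Let $V,W,T$ be subspaces of $\mathbb R^d$ with $V\subseteq W\cap T$ and $\dim W\le\dim T$. There are orthogonal matrices $R(\theta)$, $0\le\theta\le1$, that fix $V$ pointwise and satisfy*

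$$R(0)=\mathrm{Id},\qquad R(1)W\subseteq T,\qquad\|R(\theta)-R(\theta')\|\le2|\theta-\theta'|.$$

*Proof.* Let $U=W\cap V^\perp$, and choose $U'\subseteq T\cap V^\perp$ of the same dimension. A singular value decomposition gives orthonormal bases $(u_i)$ of $U$ and $(u'_i)$ of $U'$ with $\langle u_i,u'_j\rangle=0$ for $i\ne j$ and $\langle u_i,u_i'\rangle=\cos\phi_i$, where $0\le\phi_i\le\pi/2$. The spaces $\operatorname{span}(u_i,u_i')$ are orthogonal to each other and to $V$. For each $i$ with $\phi_i>0$, let $R(\theta)$ turn this plane by the angle $\theta\phi_i$, from $u_i$ towards $u_i'$. On the orthogonal complement of these planes let it be the identity. □

If two orthogonal matrices $R$ and $R'$ fix $V$ pointwise, then both $(R')^{\mathsf T}R-\mathrm{Id}$ and its transpose vanish on $V$. Consequently, for all $v$ and $w$,

$$|\langle Rv,R'w\rangle-\langle v,w\rangle|\le\|R-R'\|\operatorname{dist}(v,V)\operatorname{dist}(w,V). \tag{4.2}$$

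### 4.2 Overview of the algorithm.

We fix a subspace $T$ of dimension $O(1/\varepsilon)$ and move the path into it, from coarse time scales to fine ones. Each stage brings a denser set of path points into $T$ by rotating pieces of the path around points that are already there. The rotation varies slowly along the path, and it changes only at indices supplied by Lemma 4.1.

There are about $\log n$ stages, so the main task is to keep their errors from adding up. For the stages that are coarse relative to a given segment, we use the fact that each index serves as a bending place in only one stage. For the finer stages, we charge the errors to the variation of the *output* at different distances from the ends of the segment. These charges have a bounded sum.

### 4.3 Algorithm Fold.

The algorithm has an integer parameter $M\ge16$. Put $D=6000M$; we have not tried to optimize constants. If $\min(n,d)\le D$, we write the data in an orthonormal basis of their span and stop. Otherwise let $T$ be the span of the first $D$ coordinate vectors.

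**Anchors.** Let $\Lambda=\lceil\log_4(n+1)\rceil$ and $h_l=4^{\Lambda-l}$. From the input we compute sets of *anchors*

$$\emptyset=P_0\subseteq P_1\subseteq\dots\subseteq P_\Lambda\subseteq\{1,\dots,n\}.$$

A *gap* of a set $P$ is a pair $p<q$ of consecutive elements of $P\cup\{0,n+1\}$, and its length is $q-p$. To obtain $P_l$, start with $P_{l-1}$. As long as some gap is longer than $h_l$, insert the index that Lemma 4.1 gives for it. By induction,

$$\text{every gap of }P_l\text{ has length in }(h_l/4,\,h_l]. \tag{4.3}$$

In particular $P_\Lambda=\{1,\dots,n\}$. An anchor $b$ corresponds to the edge from $s_{b-1}$ to $s_b$, and we put $Q_l=\bigcup_{b\in P_l}\{b-1,b\}$.

**Stages.** The algorithm maintains a current path $s_0,\dots,s_n$ and a set of *settled* indices, initially empty. It runs stages $l=0,\dots,\Lambda-1$. Within stage $l$ we write $h=h_l$.

The *hinges* of the stage are the elements of $P_l\setminus P_{l-1}$; stage $0$ has none. For $0\le t\le n$, let $\hat t$ be the largest hinge not exceeding $t$, or $0$ if there is none. For $l\ge1$, every gap of $P_{l-1}$ is longer than $h$ and so contains a hinge. Hence the gaps of the set of hinges have length at most $2h$, and $0\le t-\hat t<2h$. This also holds for $l=0$.

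**Rounds.** A stage has two rounds. The first uses the grid $\Gamma=4Mh\,\mathbb Z$, and the second uses $\Gamma=2Mh+4Mh\,\mathbb Z$. In a round, put

$$\theta_t=\min\{1,\ \operatorname{dist}(\hat t,\Gamma)/(Mh)\}.$$

The *cell* of $g\in\Gamma$ is the set of indices $t$ with $g\le\hat t<g+4Mh$. These satisfy $|t-g|\le6Mh$. The *marks* of $g$ are the real numbers

$$g+jh\quad(|j|\le20M),\qquad\qquad g\pm2M^2h/j\quad(1\le j\le M),$$

where $j$ is an integer. The round performs the following steps for all nonempty cells simultaneously.

1. Let $V$ be the span of the points $s_t$ for which $t$ is settled and within $2h$ of a mark of $g$. This includes every settled $t$ with $|t-g|\le20Mh$.
2. Let $N$ be the set of $t\in Q_{l+1}$ that lie in the cell and have $\theta_t=1$. Put $W=V+\operatorname{span}\{s_t:t\in N\}$.
3. Take $R(\cdot)$ from Lemma 4.2. Replace $s_t$ by $R(\theta_t)s_t$ for every $t$ in the cell, and declare the indices in $N$ settled.

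We write $R_t$ for the matrix applied to $s_t$ in a round, and $V_t$ for the space $V$ of the cell of $t$. The final path is denoted by $z_0,\dots,z_n$. The output is $y_t=z_t-z_{t-1}$.

**Lemma 4.3.** *The algorithm is well defined. Throughout stage $l$ the settled set contains $Q_l$ and is contained in $Q_{l+1}$. Settled points lie in $T$ and never move again. No round changes any $\|s_t\|$ or $\|s_t-s_{t-1}\|$. The output lies in $T$.*

*Proof.* We use induction over the rounds. The space $V$ is spanned by settled points, so $V\subseteq T$. All points used to span $W$ have indices in $Q_{l+1}$ within $2h$ of a mark. There are at most $43M$ marks. Since the gaps of $P_{l+1}$ exceed $h/16$, each mark accounts for at most $128$ indices. So $\dim W\le D$, and Lemma 4.2 applies.

A settled point belongs to the space $V$ of its own cell and is therefore fixed. The points indexed by $N$ are moved into $T$. The distances from $\hat t$ to the two grids add up to $2Mh$, so $\theta_t=1$ in at least one of the two rounds. Thus all of $Q_{l+1}$ is settled after stage $l$, and all of $Q_\Lambda=\{0,\dots,n\}$ at the end.

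The norms $\|s_t\|$ are preserved because $R_t$ is orthogonal. If $t$ is not a hinge, then $R_{t-1}=R_t$. If $t$ is a hinge, then $s_{t-1}$ and $s_t$ are both settled. In either case $\|s_t-s_{t-1}\|$ is preserved. □

**Theorem 4.1.** *There is an absolute constant $C_0$ such that, for every sequence $X$ in $\mathbb R^d$ and every $0<\varepsilon<1$, Fold with $M=\lceil C_0/\varepsilon\rceil$ returns an $\varepsilon$-surrogate of $X$ in dimension $O(1/\varepsilon)$.*

*Proof.* Fix $I=(a,c]$ and put $L=c-a$. Call stage $l$ *early* if $|I\cap P_l|\le1$, and *late* otherwise. The early stages come first. Let $X'$ be the sequence of increments of the path after the early stages. Lemmas 4.4 and 4.5 below give

$$|E_{X'}(I)-E_X(I)|\le\frac CM E_X(I),\qquad|E_Y(I)-E_{X'}(I)|\le\frac CM E_Y(I)$$

for an absolute constant $C$. Take $C_0=\max(16,3C)$. Then $|E_Y(I)-E_X(I)|\le\frac\varepsilon3(E_X(I)+E_Y(I))$, which implies $(1-\varepsilon)E_X(I)\le E_Y(I)\le(1+\varepsilon)E_X(I)$. □

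Both lemmas start from the same estimate for one round. Let $s_t$ be the path before the round, and $s_t^+=R_ts_t$ the path after it. By (3.2) and Lemma 4.3, the round changes the error of $I$ by exactly $2\Delta/L$, where

$$\Delta=\langle s_a^+,s_c^+\rangle-\langle s_a,s_c\rangle .$$

Put $\kappa=2\min\{1,(\hat c-\hat a)/(Mh)\}$. We claim that

$$|\Delta|\le\kappa\operatorname{dist}(s_a,V_a)\operatorname{dist}(s_c,V_a)+\kappa\operatorname{dist}(s_a^+,V_c)\operatorname{dist}(s_c,V_c). \tag{4.4}$$

If $a$ and $c$ are in the same cell, then $\|R_a-R_c\|\le2|\theta_a-\theta_c|\le\kappa$, and (4.2) bounds $|\Delta|$ by the first term. Otherwise a grid point lies between $\hat a$ and $\hat c$, so $\|R_a-\mathrm{Id}\|\le\kappa$ and $\|R_c-\mathrm{Id}\|\le\kappa$. Move $s_a$ first and $s_c$ second, and apply (4.2) to each move.

### 4.4 The early stages.

**Lemma 4.4.** $|E_{X'}(I)-E_X(I)|\lesssim E_X(I)/M$.

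*Proof.* If $I$ contains no hinge of a stage, then each round of that stage multiplies all increments in $I$ by one orthogonal matrix, and the error of $I$ does not change. Hinges of different stages are different anchors, so at most one early stage has a hinge in $I$.

Suppose there is such a stage $l$, with hinge $b$. Then $I\cap P_l=\{b\}$. Hence $L<2h$, and $I$ lies strictly inside the gap into which $b$ was inserted. Let $\alpha$ and $\beta$ be the two norms in Lemma 4.1, evaluated on the current increments. At the start of the stage these increments are an orthogonal image of the input on $I$, so $\alpha\beta\le144LE_X(I)$.

In either round, $b-1$ and $b$ are settled and within $2h$ of both $a$ and $c$. Thus $s_{b-1}$, $s_b$ and their difference lie in $V_a\cap V_c$. The round therefore multiplies the increments with $a<t\le b$ by $R_a$, and those with $b\le t\le c$ by $R_c$. It leaves $\alpha$ and $\beta$ unchanged.

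By definition, $\alpha$ is the distance from $s_a$ to $s_{b-1}-(b-1-a)(s_b-s_{b-1})$, and $\beta$ is the distance from $s_c$ to $s_b+(c-b)(s_b-s_{b-1})$. So $s_a$ and $s_a^+$ are within $\alpha$ of $V_a\cap V_c$, and $s_c$ is within $\beta$ of it.

Finally, $\hat a$ and $\hat c=b$ form a gap of the set of hinges, so $\kappa\le4/M$. By (4.4), $|\Delta|\le8\alpha\beta/M\lesssim LE_X(I)/M$ in each of the two rounds. □

### 4.5 The late stages.

We measure everything on the output $Y$. Let $\nu=\mu_Y(I)$. The *depth* of $t\in I$ is $\min(t-a,\,c+1-t)$. For real $r>0$ define

$$\omega(r)=\sum_{t\in I:\ \operatorname{depth}(t)\le r}\|y_t-\nu\|,\qquad u(r)=\frac1{\sqrt r}\sum_{j\ge0}\omega(r/4^j).$$

The function $\omega$ is nondecreasing, it vanishes for $r<1$, and $\omega(r)\le\sqrt r\,u(r)$. For a stage with scale $h$ put

$$\rho_h=\min(L,M^2h),\qquad r_h=\frac{4\rho_h^2}{M^2h}.$$

We use $\tau$ for either endpoint $a$ or $c$, and $\bar\tau$ for the other one.

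**Lemma 4.5.** $|E_Y(I)-E_{X'}(I)|\lesssim E_Y(I)/M$.

*Proof.* Lemma 4.6 below bounds the distances from the final endpoints $z_a,z_c$ to the spaces $V_a,V_c$. We first compare the current endpoints with the final ones. In any late round,

$$\|s_\tau-z_\tau\|=\|s_\tau^+-R_\tau z_\tau\|\le\|s_\tau^+-z_\tau\|+2\operatorname{dist}(z_\tau,V_\tau).$$

All subsequent rounds are late, and the last one ends at $z_\tau$. Sum this inequality over the remaining rounds, two per stage, and use Lemma 4.6(a). At any time during a late stage with scale $h$, this gives

$$\|s_\tau-z_\tau\|\le48\sum_{j\ge0}\omega(2h/4^j)\lesssim\sqrt h\,u(2h). \tag{4.5}$$

Fix a round of that stage. The next two bounds hold for the path both before and after the round. By (4.5) and Lemma 4.6(a),

$$\operatorname{dist}(s_\tau,V_\tau)\lesssim\sqrt h\,u(2h). \tag{4.6}$$

For the opposite endpoint we have

$$\kappa\operatorname{dist}(s_{\bar\tau},V_\tau)\lesssim\frac{L}{M\sqrt h}\big(u(2h)+u(r_h)\big). \tag{4.7}$$

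To see this, note that $L>h/4$, because $I$ contains two anchors. Thus $\hat c-\hat a<L+2h<9L$, and $\kappa\le18L/(Mh)$. If $L\le12Mh$, then (4.7) follows from this, (4.5) and Lemma 4.6(b). If $L>12Mh$, it follows from $\kappa\le2$, (4.5), Lemma 4.6(c) and $\sqrt h\le L/(M\sqrt h)$.

Insert (4.6) and (4.7) into (4.4). The round changes the error of $I$ by at most

$$\frac{2|\Delta|}{L}\lesssim\frac{u(2h)^2+u(r_h)^2}{M}\le\frac{u(2h)^2+u(4M^2h)^2+u\big(4L^2/(M^2h)\big)^2}{M}.$$

As the stage varies, each of the three arguments on the right runs through a geometric progression with ratio $4$ or $1/4$. By Lemma 4.7 below, the sum over all late rounds is $\lesssim E_Y(I)/M$. □

**Lemma 4.6.** *In every round of a late stage with scale $h$, and for $\tau\in\{a,c\}$:*

*(a)* $\operatorname{dist}(z_\tau,V_\tau)\le12\,\omega(2h)$.

*(b) If $L\le12Mh$, then* $\operatorname{dist}(z_{\bar\tau},V_\tau)\le12\,\omega(2h)$.

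*(c) If $L>12Mh$, then* $\operatorname{dist}(z_{\bar\tau},V_\tau)\le20\,\dfrac{L}{M\sqrt h}\,u(r_h)$.

*Proof.* For $a\le t\le c$ let

$$w_t=z_t-z_a-(t-a)\nu=\sum_{a<i\le t}(y_i-\nu)=-\sum_{t<i\le c}(y_i-\nu).$$

Then $w_a=w_c=0$ and $\|w_t\|\le\omega(\min(t-a,c-t))$.

Suppose that a subspace $V$ contains $z_b$ and $z_{b'}$, where $b\ne b'$ lie in $I$. For $t\in\{a,c\}$ choose $\lambda\in\mathbb R$ with $t=\lambda b+(1-\lambda)b'$. Then $\lambda z_b+(1-\lambda)z_{b'}=z_t+\lambda w_b+(1-\lambda)w_{b'}$, and so

$$\operatorname{dist}(z_t,V)\le\frac{|b'-t|\,\|w_b\|+|b-t|\,\|w_{b'}\|}{|b'-b|}. \tag{4.8}$$

In this proof an anchor means an element of $P_l$, where $l$ is the current stage. Anchors are settled, so $s_b=z_b$ for every anchor $b$. Let $g$ be the grid point of the cell of $\tau$.

(a) Let $b$ and $b'$ be the anchors of $I$ nearest and second nearest to $\tau$. By (4.3), $|b-\tau|\le h$, $|b'-\tau|\le2h$ and $|b'-b|>h/4$. Both are within $20Mh$ of $g$, so $z_b,z_{b'}\in V_\tau$. Apply (4.8) with $t=\tau$.

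(b) Now every anchor of $I$ is within $18Mh$ of $g$. The argument for (a) therefore applies to the two anchors nearest to $\bar\tau$.

(c) Write $\rho=\rho_h$. Since $M\ge16$, we have $\rho>12Mh$. Let $\xi\in[a,c]$ be the point at distance $\rho$ from $\tau$, and put $v=|\xi-g|$. Since $|\tau-g|\le6Mh<\rho/2$, the numbers $\xi-g$ and $\xi-\tau$ have the same sign, and $\rho/2\le v\le3\rho/2$. In particular $2Mh\le v<2M^2h$.

Let $j$ be the smallest positive integer for which $v':=2M^2h/j\le v$. Then $2\le j\le M$ and $v<2M^2h/(j-1)\le2v'$. Hence $\delta=v-v'$ satisfies

$$\delta\le\frac v2\le\frac{3\rho}4,\qquad\delta\le\frac{2M^2h}{j(j-1)}\le\frac{(v')^2}{M^2h}\le\frac{3\rho^2}{M^2h}.$$

Moving from $\xi$ towards $\tau$ by $\delta$, we reach a mark of $g$. This mark is still at distance at least $\rho/4$ from $\tau$. Moving at most $h$ further in the same direction, we reach an anchor $b'\in I$, by (4.3). Thus $z_{b'}\in V_\tau$. Let $b$ be the anchor of $I$ nearest to $\tau$, so that $z_b\in V_\tau$ as in (a). Then

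$$|b'-b|\ge\rho/4-2h\ge\rho/5.$$

Note that $h\le\rho^2/(M^2h)$. If $\rho=L$, then $\xi=\bar\tau$ and $|b'-\bar\tau|\le\delta+h\le r_h$. If $\rho=M^2h$, then $|b'-\tau|\le\rho\le r_h$. In both cases $\|w_{b'}\|\le\omega(r_h)$, and also $\|w_b\|\le\omega(h)\le\omega(r_h)$. Now (4.8) with $t=\bar\tau$ gives

$$\operatorname{dist}(z_{\bar\tau},V_\tau)\le\frac{10L}{\rho}\,\omega(r_h)\le\frac{10L}{\rho}\sqrt{r_h}\,u(r_h)=\frac{20L}{M\sqrt h}\,u(r_h).\qquad\square$$

The last ingredient is an inequality of Hardy type.

**Lemma 4.7.** *For every $r>0$ we have $\sum_{i\in\mathbb Z}u(4^ir)^2\le32\,E_Y(I)$.*

*Proof.* Let $\eta_i$ be the sum of $\|y_t-\nu\|^2$ over the $t\in I$ with depth in $(4^{i-1}r,\,4^ir]$. Then $\sum_i\eta_i=E_Y(I)$. There are at most $2\cdot4^ir$ such indices, so the sum of $\|y_t-\nu\|$ over them is at most $\sqrt{2\cdot4^ir\,\eta_i}$. In the sum defining $u(4^ir)$, the indices of class $i-j$ are counted $j+1$ times. Therefore

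$$u(4^ir)\le\sum_{j\ge0}(j+1)\,2^{-j}\sqrt{2\eta_{i-j}}.$$

Since $\sum_{j\ge0}(j+1)2^{-j}=4$, the triangle inequality in $\ell_2(\mathbb Z)$ gives the claim. □

### 4.6 Complexity of the algorithm.

We count exact real operations, including square roots and trigonometric functions. We charge $O(j^3)$ for the singular value decomposition of a $j\times j$ matrix.

The case $\min(n,d)\le D$ takes time $O(ndD)$, so assume $D<\min(n,d)$. The recursive splitting that produces the anchors has depth $O(\log n)$, and it takes time $O(nd\log n)$ by Lemma 4.1. A round has $O(n/M)$ nonempty cells. In each cell, the planes and angles of Lemma 4.2 are found in time $O(dM^2)$. Applying the $O(M)$ plane rotations to one path point takes time $O(dM)$. A round thus costs $O(ndM)$, and Fold runs in time $O(nd\,\varepsilon^{-1}\log n)$.

### 4.7 Consequences.

The following is immediate from Theorem 4.1.

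**Corollary 4.1.** *Let $Y$ be the output of Fold. Consider minimizing $E_X(\mathcal S)+\operatorname{pen}(\mathcal S)$ over any family of segmentations, where $\operatorname{pen}\ge0$. Every $\gamma$-approximate minimizer of $E_Y(\mathcal S)+\operatorname{pen}(\mathcal S)$ over this family is a $\gamma\frac{1+\varepsilon}{1-\varepsilon}$-approximate minimizer for $X$.*

By (3.2), a table of $O(n/\varepsilon)$ real numbers gives the error of any segment, within $1\pm\varepsilon$, in time $O(1/\varepsilon)$. Surrogates also exist for sequences in any Hilbert space, since $n$ points span a finite-dimensional subspace. So the segment costs of every kernel change-point problem [7] are, within $1\pm\varepsilon$, those of an ordinary sequence in dimension $O(1/\varepsilon)$. Our running time, however, assumes explicit coordinates.

Finally we return to the problem of [6]. There the $n\times d$ matrix $X$ is to be approximated by a matrix of rank at most $m$ whose rows are constant on each of $k$ segments. Let $E^*$ be the optimal squared error.

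**Corollary 4.2.** *Take an optimal $k$-segmentation $\mathcal S$ of the output of Fold. Apply rank-$m$ PCA to the segment means of $X$, weighted by the segment lengths. The resulting error is at most $2E^*/(1-\varepsilon)$.*

*Proof.* We use the standard argument for successive projections; compare [11]. Let $\Pi$ average the rows within the segments of $\mathcal S$. Let $Q$ be the projection found by PCA, and let $Q^*$ project onto the row space of an optimal solution. Then

$$\|X-\Pi XQ\|_F^2=E_X(\mathcal S)+\|\Pi X(\mathrm{Id}-Q)\|_F^2\le E_X(\mathcal S)+\|X(\mathrm{Id}-Q^*)\|_F^2 .$$

The first term is at most $\frac{1+\varepsilon}{1-\varepsilon}E^*$ by Corollary 4.1, and the second is at most $E^*$. □

## 5 Lower bounds

Below, $e_1,e_2,\dots$ are orthonormal vectors, and the input dimension is unrestricted. We use the volume bound that a ball of radius $R$ in $\mathbb R^D$ contains at most $(1+2R/\delta)^D$ points at mutual distance at least $\delta$.

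### 5.1 Dependence on the accuracy.

The dimension must grow polynomially in $1/\varepsilon$.

**Theorem 5.1.** *For all sufficiently small $\varepsilon$ there is a sequence whose $\varepsilon$-surrogates all have dimension $\Omega(\varepsilon^{-2/5})$.*

*Proof.* Let $n=\lfloor\varepsilon^{-2/5}/2\rfloor$ and $x_t=e_t$, and let $Y$ be an $\varepsilon$-surrogate in $\mathbb R^D$. Put $\Phi(i,j)=\sum_{i\le p<q\le j}\|y_p-y_q\|^2$. For $I=\{i,\dots,j\}$ this equals $|I|E_Y(I)$, so it differs from the corresponding value for $X$ by at most $\varepsilon n^2$. For $i<j$,

$$\|y_i-y_j\|^2=\Phi(i,j)-\Phi(i+1,j)-\Phi(i,j-1)+\Phi(i+1,j-1).$$

Hence the numbers $B_{ij}=\|y_i-y_j\|^2-\|e_i-e_j\|^2$ satisfy $|B_{ij}|\le4\varepsilon n^2$.

Let $H=\mathrm{Id}-\frac1n\mathbf 1\mathbf 1^{\mathsf T}$, a projection of rank $n-1$. The Gram matrix of the centered points $y_i$ is $H-\frac12HBH$, and its rank is at most $D$. A matrix of rank at most $D$ has squared Frobenius distance at least $n-1-D$ from $H$. Thus

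$$n-1-D\le\tfrac14\|B\|_F^2\le4\varepsilon^2n^6\le n/8.\qquad\square$$

### 5.2 One map for all observations.

The next bound makes the example of Section 1 precise. It covers PCA and random projections.

**Theorem 5.2.** *For infinitely many $n$ there is a sequence $X$ of length $n$ such that every $\frac12$-surrogate of the form $y_t=f(x_t)$ has dimension $\Omega(\log n)$. The map $f$ may be nonlinear and may depend on $X$.*

*Proof.* Concatenate the pairs $\langle e_i\,e_j\rangle$ for $1\le i<j\le q$, so that $n=q(q-1)$. Each pair is a segment with error $1$. Hence $1\le\|f(e_i)-f(e_j)\|^2\le3$ for all $i\ne j$. The volume bound gives $q\le5^D$. □

### 5.3 Online reduction.

Bingham et al. [6] suggest studying segmentation and dimensionality reduction online. Call a method *online* if $y_t$ depends only on $n$, on $x_1,\dots,x_t$ and on random bits. Such a method cannot match Theorem 4.1.

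**Theorem 5.3.** *Suppose that, for each sequence of length $n$, an online method produces a $\frac12$-surrogate in $\mathbb R^D$ with probability at least $\frac12$. Then $D=\Omega(\log\log n)$.*

*Proof.* Let $q=1+\lfloor\log_{17}(n/3)\rfloor$ and $\ell_i=17^{q-i}$. For $1\le j\le q$, let $X^{(j)}$ consist of $\ell_i$ copies of $e_i$ for $i=1,\dots,j-1$, followed by copies of $e_j$ up to length $n$. The last block has length at least $\ell_1$.

Fix the random bits so that the method succeeds on at least $q/2$ of these sequences, and call their indices *good*. Because the method is online, its output $v_i$ at the first position of block $i$ is the same for all $X^{(j)}$ with $j\ge i$.

Let $j$ be good, let $X=X^{(j)}$, and let $Y$ be the output. Each block has error zero, so $Y$ equals $v_i$ throughout block $i$. For $i<j$, let $I$ run from the start of block $i$ through the first $\ell_i$ positions of block $j$. At most $\ell_i/16$ of its positions lie in other blocks, so $\ell_i\le E_X(I)\le\frac43\ell_i$. It follows that

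$$\tfrac12\ell_i\|v_i-v_j\|^2\le E_Y(I)\le2\ell_i .$$

Thus $\|v_i-v_j\|\le2$ for all $i<j$. Using $v_j$ as the representative of $I$, we also get

$$\tfrac12\ell_i\le E_Y(I)\le\ell_i\|v_i-v_j\|^2+4\cdot\ell_i/16,$$

so $\|v_i-v_j\|\ge\frac12$. The points $v_j$ with good $j$ therefore have mutual distances between $\frac12$ and $2$. The volume bound gives $q/2\le9^D$. □

## 6 Conclusions

For piecewise-constant models with squared error, the dimension needed to preserve all segmentations depends only on the accuracy. It is $O(1/\varepsilon)$ for every sequence and $\Omega(\varepsilon^{-2/5})$ for some. This separates segmentation from clustering, where the dimension must grow with the number of parts. No such bound can be achieved by applying a single map to all observations, or by working online.

The right exponent of $1/\varepsilon$ remains open. So does the case of piecewise-linear models, for which we have no analogue of Lemma 4.1. Our constants are large and we report no experiments, so it is also open how few dimensions a tuned version of Fold would need on real data.
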